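# WHICH FAMILY SIZES REVEAL THE INDIVIDUAL? AGGREGATED DATA WITH HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that only family totals are recorded, for a finite set of at least two family sizes. Family members share an additive component of unknown distribution, and no characteristic function vanishes. We determine which sets of sizes identify the individual distribution without moment conditions: {2,4} and {2,3,5} do, while {2,3} does not. For tails bounded by a power of order $0<p<2$, and for every set of sizes, we find the minimax $L^2$ risk for the individual characteristic function on a fixed interval, up to a factor $(\ln n)^2$. The risk is a series whose denominators measure how well logarithms of the size ratios can be matched by rational numbers. Baker's theorem then shows that every identifying set gives a polynomial rate, even when the mean is infinite.

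Keywords: Aggregated data; deconvolution; heavy tails; linear forms in logarithms; minimax rate; semistable distribution.

JEL Nos.: C13, C14.

## 1 INTRODUCTION

Income, wealth and sales are often recorded only as group totals, and they are also standard examples of heavy-tailed variables. Linton and Whang (2000) showed how to recover an individual distribution from family totals when relatives share an additive component. They remove that component by comparing two family sizes, and any two distinct sizes serve their purpose. Their Assumption E1 postulates a rate for estimating its characteristic function together with three derivatives, which requires a finite variance. We ask whether it matters *which* sizes are observed when the tails are heavy.

It does, and the answer is arithmetical. Let $r_1$ be the smallest observed size, and let $\mathcal G$ be the multiplicative group generated by the ratios of observed sizes. Assume that the characteristic functions have no zeros. The last column below gives the minimax integrated squared error for the individual characteristic function on a fixed interval, with $n$ families of each size and tail probabilities $O(u^{-p})$, $0<p<2$.

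| Case | Examples | Identified without moments | Risk |
|---|---|---|---|
| I: $r_1\in\mathcal G$ | {2,4}, {2,3,6} | yes | of order $n^{-1}$ |
| II: $r_1\notin\mathcal G$, $\mathcal G$ cyclic | {2,3}, {4,6,9} | no | of order $n^{-2(1-1/p)_+}$ |
| III: $r_1\notin\mathcal G$, $\mathcal G$ not cyclic | {2,3,5}, {2,3,8} | yes | $O(n^{-\gamma})$ for some $\gamma>2(1-1/p)_+$ |

Our main result is a single formula that gives the risk in all three cases and at every sample size, up to a factor $(\ln n)^2$. It implies that, with at most three sizes and $p<1$, the parametric rate is attainable exactly in Case I.

Meister (2007) and Duval and Kappus (2017) obtained minimax rates for totals of independent members, where this question does not arise. Our identification argument is close to that of Ramachandran and Rao (1970), who characterized the Cauchy law through sample means at two sizes with incommensurable logarithms. Our counterexample uses Lévy's semistable laws; see Sato (1999). Belomestny (2003) combined empirical characteristic functions along a geometric progression, as we do in one step. Johnstone and Raimondo (2004) connected minimax rates with Diophantine approximation, for a known boxcar kernel in white noise. Here both component distributions are unknown. The main difficulty is to construct alternatives that nearly resonate with all observed sizes and are still probability distributions with the prescribed tails.

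Section 2 treats identification and defines the estimator. Section 3 gives the rates, and Section 4 concludes. Proofs are in the appendix.

We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity, and $\mathcal F\mu(t)=\int e^{ity}\mu(dy)$.

## 2 MODEL SPECIFICATION AND ESTIMATION

Member $j$ of family $i$ has
$$X_{ij}=X_{0ij}+\varepsilon_i ,$$
where the $X_{0ij}$ are i.i.d., the $\varepsilon_i$ are i.i.d., and the two collections are independent. Let $R=\{r_1<\dots<r_J\}$ with $J\ge2$. For each $r\in R$ we observe the totals $\overline X_i=\sum_{j\le r}X_{ij}$ of $n$ families of size $r$. Their characteristic function is
$$\phi_r(t)=\phi_{X_0}(t)^r\phi_\varepsilon(rt).\tag{1}$$
The object of interest is $\phi_X=\phi_1$.

In the regression model there is also a response $Y_{ij}=Y_{0ij}+\eta_i$. The independence conditions then apply to the pairs $(Y_0,X_0)$ and $(\eta,\varepsilon)$, both totals are observed, and $m(x)=E(Y|X=x)$.

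### 2.1 Identification

For a characteristic function $\phi$ without zeros, let $\kappa$ be its continuous logarithm with $\kappa(0)=0$. For $r\in R\cup\{1\}$ define
$$\theta_r=\ln(r/r_1),\qquad \Delta_rF(x)=F(x+\theta_r)-F(x),$$
$$\psi_r(x)=\frac{\kappa_r(e^x)}{re^x},\qquad g(x)=\frac{\kappa_\varepsilon(r_1e^x)}{r_1e^x}.$$
Then (1) gives
$$d_r:=\psi_r-\psi_{r_1}=\Delta_rg.\tag{2}$$
The data reveal the increments of $g$ over the steps $\theta_r$, $r\in R$. We need its increment over $\theta_1=-\ln r_1$.

**Theorem 1** *Consider all models in which $\phi_{X_0}$ and $\phi_\varepsilon$ have no zeros. In the regression model, require the same of $\phi_{Y_0,X_0}$ and $\phi_{\eta,\varepsilon}$.*

*(a) In Cases I and III the laws of the totals determine the law of $X$. In the regression model they determine the law of $(Y,X)$.*

*(b) In Case II there are two such models with the same laws of $(\overline Y,\overline X)$ for all $r\in R$, but with different smooth densities $f_X$ and different regression functions $m$. In one of them the family members are independent.*

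REMARKS. 1. In Case I a finite formula is available. For $R=\{2,4\}$ it is
$$\kappa_X(t)=\tfrac12\kappa_2(t)+\kappa_2(t/2)-\tfrac12\kappa_4(t/2).$$
A pair of sizes belongs to Case I if it has the form $\{s^k,s^{k+1}\}$ for integers $s\ge2$ and $k\ge0$. Every other pair belongs to Case II.

2. Identification is restored in Case II if $g$ is required to have a limit at either end of the line. A finite mean gives a limit at $-\infty$, and the algebraic decay condition of Linton and Whang gives one at $+\infty$. Thus part (b) does not conflict with their results.

### 2.2 Estimation of $\phi_X$

Fix $0<p<2$, $M>0$, $T\ge1$ and $0<b<1$.

ASSUMPTION A:

(i) $\phi_{X_0}$ and $\phi_\varepsilon$ have no zeros.

(ii) $P(|X_0|>u)\le Mu^{-p}$ and $P(|\varepsilon|>u)\le Mu^{-p}$ for all $u>0$.

(iii) $|\phi_r(t)|\ge b$ for $|t|\le T$ and $r\in R$.

Let $\lambda=r_2/r_1$, $\ell=\ln\lambda$ and $\omega_q=2\pi q/\ell$. For integers $q$ put
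$$D_q=\max_{r\in R}|e^{i\omega_q\theta_r}-1|,\qquad N_q=|e^{i\omega_q\theta_1}-1|.$$
These measure the effect of an oscillation of $g$ at frequency $\omega_q$ on the data and on the target, respectively. For $q\neq0$ put
$$A_q=\begin{cases}|q|^{-1-2p},&p\le1,\\ |q|^{-3}n^{-2(1-1/p)},&p>1,\end{cases}\qquad B_q=\frac1{n|q|^{1+p}D_q^2},$$
with $B_q=\infty$ if $D_q=0$. Note that $A_q\le|q|^{-1-p}$. We use the same formula for $A_Q$ with real $Q>0$.

We first isolate the part of $g$ that the two smallest sizes cannot see. Let $t_0\in(0,1]$ be the constant in Lemma 7 below; it depends only on $p$, $M$ and $R$. Fix a smooth $w\ge0$ with compact support in $(-\infty,\ln(t_0/r_J)]$ and $\sum_kw(x+k\ell)=1$. Define
$$\Pi(x)=\sum_kw(x+k\ell)g(x+k\ell),\qquad \mathcal Ed(x)=-\sum_kw(x+k\ell)S_kd(x),$$
where $S_kd(x)=\sum_{j=0}^{k-1}d(x+j\ell)$ for $k\ge0$ and $S_kd(x)=-\sum_{j=k}^{-1}d(x+j\ell)$ for $k<0$. The function $\Pi$ has period $\ell$. Since $S_kd_{r_2}(x)=g(x+k\ell)-g(x)$, we have $g=\mathcal Ed_{r_2}+\Pi$. Hence
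$$\psi_1=\psi_{r_1}+\Delta_1\mathcal Ed_{r_2}+\Delta_1\Pi.\tag{3}$$

Write
$$\langle F\rangle_{q,k}=\ell^{-1}\int w(x)F(x-k\ell)e^{-i\omega_qx}dx .$$
The $q$th Fourier coefficient of $\Pi$ is $\Pi_q=\langle\Pi\rangle_{q,0}=\langle g\rangle_{q,0}$. By (2) it satisfies two identities:
$$(e^{i\omega_q\theta_r}-1)\Pi_q=\langle d_r-\Delta_r\mathcal Ed_{r_2}\rangle_{q,0},\tag{4}$$
$$\Pi_q=\sum_{j=1}^k\langle d_{r_2}\rangle_{q,j}+\langle g\rangle_{q,k}.\tag{5}$$
The first uses a third size and involves a divisor that may be small. The second moves towards frequency zero and leaves an unobserved remainder. We choose between them separately for each $q$.

Let $\widehat\phi_r$ be the empirical characteristic function for size $r$. If any $\widehat\phi_r$ has a zero in $[0,T]$, set $\widehat\phi_X=0$. Otherwise use their continuous logarithms to define $\widehat\psi_r$ and $\widehat d_r$ on $(-\infty,\ln T]$. For $q\ne0$ proceed as follows.

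- If $B_q\le A_q$, obtain $\widehat\Pi_q$ from the sample version of (4), using an $r$ that attains $D_q$.
- If $B_q>A_q$, set $\widehat\Pi_q=\sum_{j=1}^{k_q}\langle\widehat d_{r_2}\rangle_{q,j}$. When $p>1$ and $|q|\le n^{1/p}$, let $k_q$ be the largest integer with $\lambda^{k_q}\le n^{1/p}/|q|$. Otherwise let $k_q=0$.

Only finitely many $\widehat\Pi_q$ are nonzero. Put $\widehat\Pi(x)=\sum_{q\ne0}\widehat\Pi_qe^{i\omega_qx}$, and let $\widehat\psi_X$ be the sample version of the right side of (3). For $0<t\le T$, let $\widehat\phi_X(t)$ be the exponential of $t\widehat\psi_X(\ln t)$ after its real part has been capped at zero. Extend to negative $t$ by conjugation.

## 3 ASYMPTOTIC PROPERTIES

Let
$$\mathcal R_n=\inf_{\widetilde\phi}\ \sup\ E\int_{-T}^T|\widetilde\phi(t)-\phi_X(t)|^2dt,$$
where the infimum is over all estimators and the supremum is over all models satisfying Assumption A. By Parseval's identity, $\mathcal R_n/2\pi$ is the minimax mean integrated squared error for the smoothed density $f_X^*$ of Linton and Whang, with the sinc kernel and bandwidth $1/T$. Holding the bandwidth fixed separates the cost of heavy tails from the usual cost of deconvolution. We let it shrink in Section 3.3.

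Define
$$\rho_n=\frac1n+\sum_{q=1}^\infty N_q^2\min(A_q,B_q).$$

**Theorem 2** *There are positive constants $c$ and $C$, depending only on $p,M,T,b$ and $R$, such that for all $n\ge2$*
$$\frac{c\,\rho_n}{(\ln n)^2}\le\mathcal R_n\le C\rho_n .$$
*The estimator $\widehat\phi_X$ attains the upper bound. Moreover,*
$$\mathcal R_n\ge c\Big\{\frac1n+\sup_{q\ge1}N_q^2\min(A_q,B_q)\Big\}.\tag{6}$$

REMARK. For $p\le1$ the formula reads
$$\rho_n\asymp\frac1n+\sum_{q=1}^\infty\frac{N_q^2}{q^{1+p}\,(q^p+nD_q^2)} .$$
No smoothness of the characteristic functions has been assumed. The decay in $q$ comes from the tail bound and from the curvature of the phase in $x\mapsto\exp(iye^x)$.

### 3.1 Cases I and II: Exact Rates

**Corollary 3** *In Case I, $\mathcal R_n\asymp n^{-1}$. In Case II, $\mathcal R_n\asymp1$ if $p\le1$, and $\mathcal R_n\asymp n^{-2(1-1/p)}$ if $1<p<2$.*

Thus, when $p=3/2$, sizes {2,3} give risk of order $n^{-2/3}$, while the more heavily aggregated sizes {2,4} give $n^{-1}$.

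### 3.2 Case III: Diophantine Rates

We use the following special case of Baker (1975, Theorem 3.1). For fixed positive rationals $\alpha_1,\alpha_2$ there is a finite $\tau$ such that
$$|m_1\ln\alpha_1+m_2\ln\alpha_2|\ge\max(2,|m_1|,|m_2|)^{-\tau}$$
for all integers $m_1,m_2$ that make the left side nonzero.

In Case III some $\theta_r/\ell$ with $r\in R$ is irrational, and $D_q\ge4\min_{m\in\mathbb Z}|q\theta_r-m\ell|/\ell$. Hence there are $c,\tau>0$, depending only on $R$, such that
$$D_q\ge cq^{-\tau}\quad\text{for all }q\ge1.\tag{7}$$

**Corollary 4** *In Case III let $\tau$ satisfy (7). If $2\tau<1+p$, then $\mathcal R_n\asymp n^{-1}$. If $2\tau>1+p$, then $\rho_n$ and $\mathcal R_n$ are $O(n^{-\gamma})$, where*
$$\gamma=\frac{1+2p}{2\tau+p}\quad(p\le1),\qquad \gamma=2\Big(1-\frac1p\Big)+\frac{3(2-p)}{p(2\tau+2-p)}\quad(p>1).$$

The exponent stays bounded away from zero as $p\downarrow0$. The next result shows that small divisors do cause a loss.

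**Corollary 5** *Suppose that $J=3$, Case III holds and $p<1$. Then $n\mathcal R_n\to\infty$. For each $\tau$ satisfying (7) there is $c>0$ such that*
$$\mathcal R_n\ge c\,n^{-1+(1-p)/(2\tau+p)}\quad\text{for infinitely many }n.$$
*In particular, if (7) holds for every $\tau>1$, then*
$$\limsup_{n\to\infty}\frac{\ln\mathcal R_n}{\ln n}=-\frac{1+2p}{2+p}.$$

REMARK. The hypothesis of the last assertion says that $\ln(r_3/r_1)/\ln(r_2/r_1)$ has irrationality exponent two. Almost every real number has this property, and the Lang–Waldschmidt conjecture predicts it here. We do not prove it, and no other assertion uses it.

### 3.3 Density Estimation

ASSUMPTION B:

(i) Assumptions A(i) and A(ii) hold.

(ii) $|\phi_X|\le\Phi$ and $|\phi_r|\ge b_0\Phi^\beta$ for $r\in R$. Here $b_0\in(0,1)$ and $\beta\ge1$ are given. The function $\Phi$ is given, positive, even and continuous, decreases on $[0,\infty)$, and is $O(t^{-2})$ at infinity.

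This allows both algebraic and exponential decay. Choose $T$ so that $\Phi(T)=n^{-1/(2\beta+1)}$. In the definition of $\widehat\phi_X$, cap the real part at $\ln\Phi(t)$ instead of zero, and put
$$\widehat f_X(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\widehat\phi_X(t)\,dt .$$

**Theorem 6** *(a) Uniformly over models satisfying Assumption B,*
$$E\int(\widehat f_X-f_X)^2=O\big(\rho_n+n^{-1/(2\beta+1)}\big).$$
*In Cases I and III this rate is polynomial for every $0<p<2$.*

*(b) In Case II let $\Phi(t)=e^{-t^2/2}$, $\beta>r_J$, $b_0\le1/2$ and $M\ge8$. If $1<p\le(4\beta+2)/(4\beta+1)$, the minimax mean integrated squared error for $f_X$ under Assumption B is of exact order $n^{-2(1-1/p)}$.*

REMARK. We do not claim that the second term in (a) is optimal. Part (b) shows that the tails can determine the rate for the density itself.

## 4 CONCLUSIONS AND EXTENSIONS

With heavy tails, the information in family totals depends on the multiplicative relations among the family sizes. Including a size and its double along with size two, for example, puts the design in Case I. The low frequencies of the individual distribution can then be estimated at the parametric rate for every $0<p<2$.

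Our estimator uses $p$ and $M$, and we have not studied adaptation to them. We also leave open the logarithmic gap in Case III, and rates for the regression function.

## APPENDIX

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, on $q$, or on the model within the class considered.

For lower bounds we use the two-point method (Tsybakov 2009, Section 2.2 and Theorem 2.2). Suppose that the sample laws under two models have total variation distance at most $1/2$, or bounded Kullback–Leibler divergence. Then the minimax squared risk is at least $c$ times the squared distance between the two targets.

**Proof of Theorem 1.** (a) Take two models with the same laws of the totals, and let $h$ be the difference of their functions $g$. By (2), $h$ is invariant under translation by every element of $\ln\mathcal G$. In Case I this group contains $\theta_1$. In Case III it is dense, so the continuous function $h$ is constant. In both cases $\Delta_1h=0$, and (2) shows that the models have the same $\psi_1$. For the joint law, apply this argument to every linear combination of $Y$ and $X$.

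(b) Write $\ln\mathcal G=(2\pi/\omega)\mathbb Z$ with $\omega>0$. Then $r^{i\omega}=r_1^{i\omega}\ne1$ for all $r\in R$. Let
$$\chi(t)=\int(\cos ty-1)\frac{1+\cos(\omega\ln|y|)}{y^2}dy=-|t|\{\pi+\operatorname{Re}(z|t|^{-i\omega})\},$$
where
$$z=\int(1-\cos y)|y|^{-2+i\omega}dy=-2\Gamma(-1+i\omega)\sin(i\pi\omega/2)\ne0 .$$
Put $\chi^*(t)=\chi(r_1t)/r_1$. Then $\chi(rt)/r=\chi^*(t)$ for all $r\in R$, but $\chi^*\ne\chi$. Both functions are exponents of symmetric infinitely divisible laws, with Lévy densities at most $2y^{-2}$.

Let $Z\sim N(0,1)$, $Y_0=Z$ and $\eta=0$. In the first model take $X_0=Z$ and $\kappa_\varepsilon=\chi$. In the second take $\varepsilon=0$ and $X_0=Z+Z^*$, where $Z^*$ is independent of $Z$ and has exponent $\chi^*$. The totals have the same joint law for every $r\in R$, whereas the densities $f_X$ differ. In both models $X$ is $Z$ plus an independent variable, so $m=-f_X'/f_X$. The regression functions therefore differ too. ■

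The upper bound in Theorem 2 uses three lemmas. Their constants do not depend on $T$ or $b$.

Call a complex measure $\sigma$ *tame* if $|\sigma|(\mathbb R)\le C$ and $|\sigma|(|y|>u)\le Cu^{-p}$ for all $u>0$. Convolutions of two tame measures are tame, as are the laws of $\varepsilon$ and of the totals. Since $p<2$, a tame measure satisfies
$$\int\min(1,s^2y^2)\,|\sigma|(dy)\le Cs^p,\qquad s>0.\tag{8}$$
The first lemma is the classical local Wiener–Lévy argument, with the tails kept under control.

**Lemma 7** *Under A(ii) there is $t_0\in(0,1]$, depending only on $p,M,R$, with the following property. If $\phi$ is $\phi_\varepsilon$ or $\phi_r$, $r\in R$, then on $[-t_0,t_0]$ we have $|\phi|\ge1/2$, and $1/\phi$ and $\ln\phi$ coincide there with Fourier transforms of tame measures.*

**Proof.** Let $P$ be the law of $\phi$. Take a Schwartz function $K$ with $\mathcal FK=1$ on $[-1,1]$. Put $K_0(y)=t_0K(t_0y)$ and $\sigma=K_0-K_0*P$. Then $\mathcal F\sigma=1-\phi$ on $[-t_0,t_0]$, and
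$$|\sigma|(\mathbb R)\le\int\min(2\|K\|_1,\,t_0|y|\,\|K'\|_1)P(dy)\le\tfrac12$$
for small $t_0$, uniformly under A(ii). With $t_0$ fixed, $\sigma$ is tame. A union bound gives
$$|\sigma^{*j}|(|y|>u)\le Cj2^{-j}(u/j)^{-p}.$$
Hence $\sum_{j\ge0}\sigma^{*j}$ and $-\sum_{j\ge1}\sigma^{*j}/j$ are tame, and they have the required transforms. ■

Put $z_r=\widehat\phi_r/\phi_r-1$.

**Lemma 8** *Assume A(i) and A(ii). Let $q\ne0$, and let $v$ be a fixed smooth function with compact support in $(-\infty,\ln t_0]$. Then (a) for $0<s\le1$ and $r\in R$,*
$$E\Big|\int v(x)e^{-i\omega_qx}z_r(se^x)dx\Big|^2\le\frac{Cs^p}{n|q|^{1+p}},$$
*and (b) for $k\ge0$,*
$$|\langle g\rangle_{q,k}|\le C\lambda^{k(1-p)}|q|^{-1/2-p}.$$

**Proof.** Let $I(y)=\int v(x)\exp(iye^x-i\omega_qx)dx$.

Suppose $|y|\le|\omega_q|/2$. On $x\le0$ the first derivative of the phase has modulus at least $|\omega_q|/2$, and its higher derivatives have modulus at most $|\omega_q|/2$. Three integrations by parts show that $I$, $I'$ and $I''$ are $O(|q|^{-3})$.

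Suppose $|y|>|\omega_q|/2$. The second derivative of the phase then has modulus at least $c|q|$ on an interval containing the support of $v$. Van der Corput's lemma (Stein 1993, Chapter VIII) gives $|I(y)|\le C|q|^{-1/2}\int|v'|$.

Therefore
$$|I(y)-I(0)|\le C|q|^{-3}\min(1,|y|^j)+C|q|^{-1/2}\,1(|y|>|\omega_q|/2)\tag{9}$$
with $j=1$, and also with $j=2$ when $I'(0)=0$.

For (a), let $\sigma$ represent $1/\phi_r$ as in Lemma 7, and let $P_r$ be the law of a total. The integral in (a) is a centred average of $n$ independent copies of $\int\{I(s(\overline X+y))-I(0)\}\sigma(dy)$. By the Cauchy–Schwarz inequality its second moment is at most
$$\frac Cn\int|I(sy)-I(0)|^2(P_r*|\sigma|)(dy).$$
Now apply (8) and (9).

For (b), take $v(x)=w(x)e^{-x}$ and $s=r_1\lambda^{-k}$. Let $\sigma$ represent $\kappa_\varepsilon$, so that $\sigma(\mathbb R)=0$. Then
$$\langle g\rangle_{q,k}=(\ell s)^{-1}\int\{I(sy)-I(0)\}\sigma(dy).$$
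Here $I'(0)=i\int we^{-i\omega_qx}dx=i\int_0^\ell e^{-i\omega_qx}dx=0$. By (8) and (9) with $j=2$, the modulus of $\langle g\rangle_{q,k}$ is at most $Cs^{p-1}|q|^{-1/2-p}$. ■

Let $\Omega$ be the event that $|\widehat\phi_r-\phi_r|\le b/2$ on $[0,T]$ for all $r\in R$. Write $\|\xi\|_\Omega=(E|\xi|^21_\Omega)^{1/2}$.

**Lemma 9** *Under Assumption A, $P(\Omega^c)\le CTb^{-1-1/p}\exp(-cnb^2)$. On $\Omega$, for $0<t\le T$,*
$$t\widehat\psi_X(\ln t)-\kappa_X(t)=e_1(t)+t\,e_2(\ln t),$$
*where $e_2$ has period $\ell$ and*
$$\|e_1(t)\|_\Omega^2\le\frac{C(1+t)^2}{nb^2},\qquad\int_0^\ell\|e_2(x)\|_\Omega^2dx\le C\rho_n .$$

**Proof.** Choose $u=Cb^{-1/p}$ so that $P(|\overline X|>u)\le b/64$ for every size. By Hoeffding's inequality, outside an event of probability $Ce^{-cnb^2}$ the corresponding sample proportions are at most $b/32$. Then $\widehat\phi_r$ and $\phi_r$ each vary by at most $b/8$ over any interval of length $b/(16u)$. Applying Hoeffding's inequality at level $b/4$ on a grid with this spacing proves the first claim.

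On $\Omega$ we have $|z_r|\le1/2$ on $[0,T]$, so
$$\widehat\kappa_r-\kappa_r=z_r+\zeta_r,\qquad|\zeta_r|\le|z_r|^2.$$
In particular $\|\widehat\psi_r(x)-\psi_r(x)\|_\Omega\le Ce^{-x}/(b\sqrt n)$. Now $\mathcal Ed(x)$ is a convex combination of sums of $\pm d$ along progressions of step $\ell$, each lying between $x$ and a point in the support of $w$. Summing a geometric series gives
$$\|\mathcal E(\widehat d_{r_2}-d_{r_2})(x)\|_\Omega\le C(1+e^{-x})/(b\sqrt n).$$
Let $e_1(t)$ be $t$ times the error in the first two terms of (3) at $x=\ln t$. It satisfies the stated bound.

What remains is $e_2=\Delta_1(\widehat\Pi-\Pi)$. By Parseval's identity we must show that
$$\sum_{q\ne0}N_q^2\|\widehat\Pi_q-\Pi_q\|_\Omega^2\le C\rho_n.\tag{10}$$
By (8), $e^{it\overline X}$ has variance at most $Ct^p$. The fourth moment formula for an average of bounded independent variables gives
$$\|\zeta_r(t)\|_\Omega^2\le C(t^{2p}n^{-2}+t^pn^{-3}),\qquad0<t\le t_0.\tag{11}$$

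*Indices with $B_q\le A_q$.* For these $D_q^{-2}\le n$, because $A_q\le|q|^{-1-p}$. After changes of variable, the error in the right side of (4) is a sum of boundedly many terms
$$\int v(x)e^{-i\omega_qx}(z_{r'}+\zeta_{r'})(e^x)dx,\qquad r'\in R,$$
with coefficients of modulus one. The functions $v$ belong to a fixed finite family of the kind allowed in Lemma 8.

After division by $D_q^2$, the terms in $z_{r'}$ contribute at most $CB_q$ to $\|\widehat\Pi_q-\Pi_q\|^2_\Omega$, by Lemma 8(a). For the terms in $\zeta_{r'}$, periodize the integrand and apply Parseval's identity. By (11) their squared norms sum over $q$ to at most $Cn^{-2}$. After division by $D_q^2$ they contribute at most $C/n$ to (10).

*Indices with $B_q>A_q$.* Lemma 8(b) and the choice of $k_q$ give $|\langle g\rangle_{q,k_q}|^2\le CA_q$. This includes the range $p>1$, $|q|>n^{1/p}$, where $|q|^{-1-2p}\le A_q$.

By (5), a stochastic error arises only if $p>1$ and $|q|\le n^{1/p}$. By Lemma 8(a) with $s=\lambda^{-j}$, its part in $z_{r_1}$ and $z_{r_2}$ has squared norm at most
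$$\frac C{n|q|^{1+p}}\Big(\sum_{j=1}^{k_q}\lambda^{j(1-p/2)}\Big)^2\le\frac{C(n^{1/p}/|q|)^{2-p}}{n|q|^{1+p}}=CA_q .$$
Since $\lambda^{-jp}\ge1/n$ for $j\le k_q$, (11) bounds the norm of the remaining part by $Cn^{-1}\sum_j\lambda^{j(1-p)}\le C/n$. There are at most $2n$ such indices, so these remainders contribute at most $C/n$. This proves (10). ■

The lower bound uses two more lemmas. The first converts a periodic perturbation into a signed jump intensity.

Fix $L\ge T$, and an even real Schwartz function $K$ with $\mathcal FK=1$ on $[-r_JL,r_JL]$. Norms of periodic functions refer to normalized Lebesgue measure on a period. For a real trigonometric polynomial $V(x)=\sum_qV_qe^{i\omega_qx}$, define the even function
$$\mu_V=K''*v,\qquad v(y)=V(\ln|y|).$$
Also write $V^r=V(\cdot-\ln r)$.

**Lemma 10** *Let $Q\ge1$ and suppose that $V_q=0$ for $|q|>4Q$. Then, with $C$ independent of $Q$ and $V$,*
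$$\int_{|y|>u}|\mu_V|\le\frac{C\|V\|_1Q^2}{\max(u,Q)},\qquad u\ge0.\tag{12}$$
*Moreover $\int\mu_V=0$, and for $0<|t|\le r_JL$,*
$$\mathcal F\mu_V(t)=|t|\sum_qV_qc_q|t|^{-i\omega_q},\qquad|c_q|^2=2\pi\omega_q\tanh(\pi\omega_q/2).\tag{13}$$
*Consequently $\mathcal F\mu_V(rt)=r\mathcal F\mu_{V^r}(t)$ for $|t|\le L$ and $1\le r\le r_J$.*

**Proof.** Let $\xi$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $v_1(y)=v(y)\xi(y/Q)$ and $v_2=v-v_1$. Then $\mu_V=K''*v_1+K*v_2''$.

The function $v_1$ is supported in $[-2Q,2Q]$, and $\int|v_1|\le CQ\|V\|_1$. Also
$$|v_2''(y)|\le Cy^{-2}(|V|+|V'|+|V''|)(\ln|y|)\,1(|y|\ge Q).$$
Bernstein's inequality gives $\|V^{(j)}\|_1\le\omega_{1}^j(4Q)^j\|V\|_1$. Hence both $v_1$ and $v_2''$ satisfy the bound (12). Convolution with a fixed Schwartz function preserves this bound, since $|y+y'|>u$ forces $|y|>u/2$ or $|y'|>u/2$.

Away from the origin, the distributional Fourier transform of $|y|^{i\omega}$ is
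$$-2\Gamma(1+i\omega)\sin(i\pi\omega/2)\,|t|^{-1-i\omega}.$$
Multiplying by $-t^2\mathcal FK(t)$ gives (13), because $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)$. Letting $t\to0$ gives $\int\mu_V=0$. The last assertion follows from (13). ■

**Lemma 11** *We have $\mathcal R_n\ge c/n$. Furthermore, uniformly in $Q\ge1$ and $0<\delta\le2$,*
$$\mathcal R_n\ge c\min\Big\{A_Q,\frac1{n\delta^2Q^{1+p}}\Big\}\sum_{Q/2\le q\le Q,\ D_q\le\delta}N_q^2.\tag{14}$$

**Proof.** For the first claim, take $\varepsilon=0$ and compare $X_0\sim N(0,s^2)$ with $X_0\sim N(s/\sqrt n,s^2)$. For a small fixed $s$ both models satisfy Assumption A. Their sample laws have bounded Kullback–Leibler divergence, and their targets have squared distance at least $c/n$.

We prove (14) in five steps.

*Step 1: a nearly invariant polynomial.* Let
$$\mathcal B=\{q\in\mathbb Z:|q|\le Q,\ D_q\le\delta\},$$
and define $\mathcal B'$ in the same way with $2Q$ and $2\delta$. Then $\mathcal B+\mathcal B\subset\mathcal B'$.

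The usual covering argument for Bohr sets (Tao and Vu 2006, Section 4.4) gives $|\mathcal B'|\le C|\mathcal B|$. Indeed, partition $[-2Q,2Q]\times\{z:|z-1|\le2\delta\}^J$ into at most $C$ cells, of diameter at most $Q$ in the first coordinate and $\delta$ in each of the others. If two points $(q,(e^{i\omega_q\theta_r})_{r\in R})$ lie in the same cell, their indices differ by an element of $\mathcal B$.

Set
$$F(x)=|\mathcal B'|^{-1/2}\sum_{q\in\mathcal B'}e^{i\omega_qx},\qquad V=|F|^2 .$$
Then $\|V\|_1=1$, and $V_q=0$ for $|q|>4Q$. Counting pairs of indices, and using the Cauchy–Schwarz inequality, we obtain
$$V_q\ge\frac{|\mathcal B|}{|\mathcal B'|}\ge c\quad(q\in\mathcal B),\qquad\|V^r-V^{r_1}\|_1\le2\|\Delta_rF\|_2\le4\delta\quad(r\in R).\tag{15}$$

*Step 2: two models.* Let $W$ have density proportional to $\{\sin(Ly/4)/y\}^4$. It has finite variance, and $\phi_W$ is nonnegative and supported in $[-L,L]$. Fix $L$ so large that
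$$P(|W|>u/2)\le Mu^{-p}/2\ \text{ for all }u>0,\qquad\phi_W^{r_J}\ge\sqrt b\ \text{ on }[-T,T].$$
Let $a\in(0,1)$ be a small constant. Until it is fixed in Step 4, $c$ and $C$ do not depend on it. Define
$$\alpha^2=\frac{a^2}Q\min\Big\{A_Q,\frac1{n\delta^2Q^{1+p}}\Big\},\qquad\mu=\alpha\mu_V,\qquad\mu^*=\alpha\mu_{V^{r_1}},\qquad h_r=\mu_{V^r-V^{r_1}},$$
$$\nu(y)=\frac a{\delta Q^{1+p}}\Big(1+\frac{|y|}Q\Big)^{1-p}\sum_{r\in R}|h_r(y)|,\qquad\Lambda=\nu+\alpha\sum_{r\in R}|h_r|.$$
By (12) and (15), $\int_{|y|>u}|h_r|\le C\delta Q^2/\max(u,Q)$ for $r\in R$. Summing over dyadic shells and using $0<p<2$ gives
$$\int_{|y|>u}\nu\le\frac{Ca}{\max(u,Q)^p},\qquad\int\frac{h_r^2}\nu\le\frac Ca\,\delta^2Q^{2+p},\tag{16}$$
where $0/0=0$.

Write $CP(\pi)$ for the compound Poisson law with jump intensity $\pi$. For $j=0,1$, model $j$ is
$$\varepsilon\sim CP(|\mu|+j\mu),\qquad X_0\sim\mathrm{Law}(W)*CP(\Lambda+|\mu^*|-j\mu^*).$$
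By Lemma 10, for $r\in R\cup\{1\}$ and $|t|\le L$,
$$\phi_r^{(1)}(t)=\phi_r^{(0)}(t)\exp\{\mathcal F\mu(rt)-r\mathcal F\mu^*(t)\}=\phi_r^{(0)}(t)\exp\{r\alpha\mathcal Fh_r(t)\}.\tag{17}$$
For $|t|>L$ all three expressions vanish, so (17) holds for every $t$.

*Step 3: the samples are close.* Let $r\in R$. By (17), the two laws of the total are the convolutions of one common law with $CP(r\Lambda)$ and with $CP(r\Lambda+r\alpha h_r)$. Both intensities are nonnegative.

Poisson processes with intensities $\pi_0$ and $\pi_1$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt{\pi_0}-\sqrt{\pi_1})^2\}$. Summing the points and adding an independent variable cannot increase the Hellinger distance. By (16), the squared Hellinger distance between the totals is therefore at most
$$r\int\big(\sqrt{\Lambda+\alpha h_r}-\sqrt\Lambda\big)^2\le r\alpha^2\int\frac{h_r^2}\nu\le\frac{Ca}n .$$
The full samples thus have total variation distance at most $C\sqrt a$.

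*Step 4: enforcing Assumption A.* By (12), (16) and the definition of $\alpha$, each intensity $\pi$ used for $X_0$ or $\varepsilon$ satisfies
$$\int_{|y|>u}\pi\le Ca\max(1,u)^{-p},\qquad0\le u\le n^{1/p}.\tag{18}$$
To see this, note that $\alpha Q^2\le aQ^{1-p}$ when $p\le1$, and $\alpha Q^2\le an^{(1-p)/p}$ when $p>1$.

Now modify both models. Delete all jumps larger than $n^{1/p}$ in modulus, and replace $W$ by a standard normal variable with probability $a/n$. Under the natural coupling, each latent variable changes with probability at most $Ca/n$. The sample laws therefore change by at most $Ca$ in total variation, and $\phi_X$ changes by at most $C/n$ uniformly.

The modified characteristic functions are strictly positive, which gives A(i). The modified intensities satisfy (18) for all $u$. Conditioning on the number of jumps gives
$$CP(\pi)(|y|>u)\le\sum_{k\ge1}\frac{\pi(\mathbb R)^{k-1}}{(k-1)!}\,\pi(|y|>u/k)\le Cau^{-p}.$$
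So A(ii) holds for small $a$. On $[-T,T]$ we have $\phi_r\ge(1-a)^{r_J}e^{-Ca}\sqrt b$, so A(iii) also holds for small $a$. Fix $a$ small enough for these conclusions, and so that the modified samples have total variation distance at most $1/2$.

*Step 5: the targets are separated.* Before the modification, both functions $\phi_X^{(j)}$ are real and at least $c$ on $[0,1]$. Use (17) with $r=1$, then (13), Parseval's identity and (15):
$$\int_{1/\lambda}^1|\phi_X^{(1)}-\phi_X^{(0)}|^2\ge c\alpha^2\int_{1/\lambda}^1|\mathcal Fh_1|^2\ge c\alpha^2\sum_q|V_qc_q|^2N_q^2\ge c\alpha^2\sum_{q\in\mathcal B}|q|N_q^2 .$$
The two-point method, applied to the modified models, now gives (14) with $Cn^{-2}$ subtracted from its right side. That term is absorbed by the bound $\mathcal R_n\ge c/n$. ■

**Proof of Theorem 2.** Projection onto the closed left half-plane is a contraction, and the exponential is 1-Lipschitz there. Hence on $\Omega$
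$$|\widehat\phi_X(t)-\phi_X(t)|\le|e_1(t)|+t|e_2(\ln t)|,$$
while off $\Omega$ the error is at most 2. By periodicity, $\int_0^Tt^2|e_2(\ln t)|^2dt\le CT^3\int_0^\ell|e_2|^2$. Lemma 9 gives the upper bound.

For the lower bounds put $\delta_q=\max(D_q,n^{-1/2})$. Since $A_q\le q^{-1-p}$,
$$\min(A_q,B_q)=\min\{A_q,(n\delta_q^2q^{1+p})^{-1}\}.$$
Lemma 11 with $Q=q$ and $\delta=\delta_q$ gives (6).

The indices $q>n^{1/p}$ contribute at most $4\sum_{q>n^{1/p}}A_q\le Cn^{-2}$ to $\rho_n$. Divide the other indices into classes $\{q:Q/2<q\le Q,\ \delta/2<\delta_q\le\delta\}$, where $Q\ge1$ and $\delta\le2$ are integer powers of two. At most $C(\ln n)^2$ classes are nonempty. By (14), each contributes at most $C\mathcal R_n$ to $\rho_n$. ■

**Proof of Corollary 3.** In Case I, $\theta_1$ is an integer combination of the $\theta_r$, $r\in R$. Hence $N_q\le CD_q$ and $\rho_n\le C/n$.

In Case II, write $\ln\mathcal G=(\ell/q_0)\mathbb Z$ with $q_0$ a positive integer. Then $D_{q_0}=0$ and $N_{q_0}>0$, while $\rho_n\le n^{-1}+4\sum_qA_q\le CA_{q_0}$.

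In both cases (6) matches the upper bound. ■

**Proof of Corollary 4.** Fix $\delta\le2$ and put $Q=\delta^{-1/\tau}$. If $D_q\le\delta$ and $D_{q'}\le\delta$, then $D_{q-q'}\le2\delta$. By (7), distinct such integers are at least $cQ$ apart, and zero is one of them. The $j$th positive one is therefore at least $cjQ$. Summing over $j$ gives
$$\sum_{q\ge1:\ \delta/2<D_q\le\delta}\min(A_q,B_q)\le C\min\{A_Q,\ n^{-1}Q^{2\tau-1-p}\}.$$
Now sum over $\delta=2,1,1/2,\dots$, so that $Q$ runs through a geometric sequence.

If $2\tau<1+p$, the sum is $O(1/n)$. If $2\tau>1+p$, one term in the minimum decreases geometrically and the other increases geometrically. The sum is then at most a constant times their common value at the crossing point. That point is given by $Q^{2\tau+p}=n$ when $p\le1$, and by $Q^{2\tau+2-p}=n^{(2-p)/p}$ when $p>1$. The common value is $n^{-\gamma}$, and $\gamma<1$. ■

**Proof of Corollary 5.** Put $\vartheta=\theta_{r_3}/\ell$ and $\vartheta_0=\theta_1/\ell$. In Case III, $\vartheta$ is irrational and $\vartheta_0\notin\mathbb Z+\vartheta\mathbb Z$. With $\|\cdot\|$ denoting distance to the nearest integer, $D_q\asymp\|q\vartheta\|$ and $N_q\asymp\|q\vartheta_0\|$. We use the fact that
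$$\|q\vartheta_0\|\ge\tfrac14\,q\|q\vartheta\|\quad\text{for infinitely many }q\ge1.\tag{19}$$
This is known; see Kraaikamp and Liardet (1991). We include the short proof.

Let $m_k/q_k$ be the convergents of $\vartheta$, and put $s_k=q_k\vartheta-m_k$. For large $k$ we have $|s_k|=\|q_k\vartheta\|<1/q_{k+1}$. Let $l_k$ be an integer nearest to $q_k\vartheta_0$, and put $e_k=q_k\vartheta_0-l_k$. If (19) fails, then $|e_k|<q_k/(4q_{k+1})$ for all large $k$.

Since $|m_kq_{k+1}-m_{k+1}q_k|=1$, there are integers $a_k,b_k$ with $l_j=a_km_j+b_kq_j$ for $j=k,k+1$. Equivalently,
$$e_j=a_ks_j+q_j(\vartheta_0-a_k\vartheta-b_k),\qquad j=k,k+1.$$
Eliminating the bracket gives $|a_k|=|e_kq_{k+1}-e_{k+1}q_k|<q_k/2$. The two representations of $l_k$ show that $q_k$ divides $a_k-a_{k-1}$. Thus $(a_k,b_k)$ is eventually constant. The last display then forces $\vartheta_0=a_k\vartheta+b_k$, a contradiction. This proves (19).

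Take $q$ as in (19), and any $n\ge\max(2,q^p/D_q^2)$. Then $B_q\le A_q$, and (6) gives
$$n\mathcal R_n\ge\frac{cN_q^2}{q^{1+p}D_q^2}\ge cq^{1-p}.$$
Hence $n\mathcal R_n\to\infty$. By (7), the smallest such $n$ is at most $Cq^{2\tau+p}$, and it tends to infinity with $q$. This gives the polynomial lower bound. For the last assertion, combine that bound with Corollary 4 and let $\tau\downarrow1$. ■

**Proof of Theorem 6.** (a) For large $n$ we have $1\le T\le C\sqrt n$. Apply Lemma 9 with $b=b_0\Phi(T)^\beta$. Then $nb^2=b_0^2n^{1/(2\beta+1)}$, so $P(\Omega^c)$ decreases faster than every power of $n$.

The exponential has Lipschitz constant $\Phi(t)$ on the half-plane $\operatorname{Re}z\le\ln\Phi(t)$. So the error at frequency $t$ is at most $\Phi(t)\{|e_1(t)|+t|e_2(\ln t)|\}$ on $\Omega$, and at most $2\Phi(t)$ otherwise. We have $\int_0^\infty(1+t)^2\Phi^2<\infty$. Also $t^3\Phi(t)^2\le C\min(t^3,t^{-1})$, so that
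$$\int_0^\infty t^2\Phi(t)^2|e_2(\ln t)|^2dt\le C\int_0^\ell|e_2|^2 .$$
Finally, the omitted frequencies contribute at most $2\int_T^\infty\Phi^2\le C\Phi(T)$. Parseval's identity gives the bound.

(b) In the stated range of $p$, $2(1-1/p)\le1/(2\beta+1)$. The upper bound therefore follows from (a) and the proof of Corollary 3.

For the lower bound, take the two models in the proof of Theorem 1(b), with exponents $\alpha\chi$ and $\alpha\chi^*$, where $\alpha=an^{1/p-1}$ and $a$ is a small constant. Their totals have identical laws, and their densities $f_X$ are at $L^2$ distance at least $c\alpha$ already through the frequencies $|t|\le1$.

Delete all jumps larger than $n^{1/p}$ in modulus. The deleted Lévy mass is at most $4a/n$. The resulting sample laws are within $Ca$ in total variation, and the densities are at distance at least $c\alpha-C/n$.

Let $S$ be either truncated component. For $u\le n^{1/p}$, separate the jumps larger than $u$ and apply Chebyshev's inequality to the rest. This gives $P(|S|>u)\le8\alpha/u\le8au^{-p}$. For $u>n^{1/p}$, Chebyshev's inequality gives $P(|S|>u)\le4\alpha n^{1/p}u^{-2}\le4au^{-p}$. Since $P(|Z|>u/2)\le4u^{-p}$ and $M\ge8$, A(ii) holds for small $a$.

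Moreover $e^{-2\pi\alpha|t|}\le\phi_S(t)\le1$. Hence A(i) holds, $|\phi_X|\le\Phi$, and
$$\phi_r(t)\ge e^{-rt^2/2-2\pi r\alpha|t|}\ge\tfrac12e^{-\beta t^2/2}$$
for small $a$, because $\beta>r_J$. Both models satisfy Assumption B. For large $n$ the two-point method gives the lower bound $cn^{-2(1-1/p)}$. ■
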